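# Bounding the Perceptron's Cache by Its Stopping Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Crammer, Kandola and Singer introduced a Perceptron that deletes redundant examples from its cache. They proved that, with tolerance $\beta$ on data of radius $R$ and margin $\gamma$, it retains at most $(R^2+2\beta)/\gamma^2$ examples. We derive this theorem in one line by summing the stopping condition of the deletion loop over the cache. The proof does not track insertions or deletions. It gives the stronger bound $(R^2+\beta)/\gamma^2$, which we show is sharp.

## 1 Introduction and Motivation

A Perceptron [10] used with a kernel has to store the examples that make up its weight vector, and their number determines both its memory and its prediction time. Crammer, Kandola and Singer [2] proposed to follow each insertion into this cache by a deletion loop. The loop removes any example that the other stored examples already classify with margin at least $\beta$. Their main theorem says that on separable data the cache holds at most $(R^2+2\beta)/\gamma^2$ examples.

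Their proof adapts Novikoff's mistake bound [7]. It writes the squared norm of the weight vector as a telescoping sum over the whole run, divides the examples into three kinds, and cancels the effect of each deletion against that of the matching insertion. This is the only earlier proof of the theorem that we know. Later budgeted algorithms, such as the Forgetron [3], the Randomized Budget Perceptron [1], the Projectron [8] and Ahpatron [6], manage the cache differently and come with mistake bounds. Sutskever's simplified analysis [12] concerns the first two of these. Closer to [2] is the Margin Perceptron with Unlearning [9], a provably convergent algorithm that reduces the weights of very well classified examples.

We show that the cache can be bounded without analyzing the run. When the deletion loop stops, every stored example has margin below $R^2+\beta$. The margins of the stored examples add up to the squared norm of the weight vector, so that norm is bounded at once.

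Both ingredients of the calculation are classical. The lower bound on the norm is Novikoff's, and it is also used in [2]. Writing the squared norm as a sum of margins is the standard way to show that the dual coefficients of a hard-margin support vector machine sum to $\|\mathbf w\|^2$ (see [13], and [4] for a recent use). Our contribution is the observation that the stopping rule can take the place of the optimality conditions in that calculation.

Sec. 2 recalls the algorithm and Sec. 3 proves the bound. Sec. 4 gives two examples, which show that the improved bound is sharp and that it depends on the stopping rule. Sec. 5 concludes.

## 2 Problem Setting and Algorithms

The learner receives examples $(\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T)$, one per round, with $\mathbf x_t\in\mathbb R^n$ and $y_t\in\{-1,+1\}$. Only inner products are used, so $\mathbb R^n$ may be replaced by the feature space of a kernel. Write $\mathbf z_t=y_t\mathbf x_t$. The learner keeps a set $C$ of indices, called the *cache*, whose members are the *support patterns*. Its weight vector is

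$$
\mathbf w=\sum_{i\in C}\mathbf z_i .
$$

The *margin* of example $i$ is $\mathbf z_i\cdot\mathbf w$. For $i\in C$, its *leave-one-out margin* is $\mathbf z_i\cdot(\mathbf w-\mathbf z_i)$. Figs. 1 and 2 give the algorithm of [2] in this notation.¹

> **Input:** a tolerance $\beta\ge 0$.
>
> Start with $C=\emptyset$ and $\mathbf w=\mathbf 0$. For $t=1,\dots,T$:
>
> 1. Receive $\mathbf x_t$, predict $\operatorname{sign}(\mathbf w\cdot\mathbf x_t)$, and receive $y_t$.
> 2. If $\mathbf z_t\cdot\mathbf w\le\beta$, then add $t$ to $C$, add $\mathbf z_t$ to $\mathbf w$, and call DistillCache.

Figure 1: The variable-cache Perceptron of [2].

> While some $i\in C$ satisfies $\mathbf z_i\cdot(\mathbf w-\mathbf z_i)\ge\beta$:
>
> - Choose any such $i$, remove it from $C$, and subtract $\mathbf z_i$ from $\mathbf w$.

Figure 2: The deletion loop DistillCache.

The loop terminates because each pass shrinks $C$. The cache starts empty, and every round either leaves it unchanged or ends with the loop stopping. Hence at the end of every round

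$$
\mathbf z_i\cdot(\mathbf w-\mathbf z_i)<\beta\qquad\text{for all } i\in C. \tag{1}
$$

The condition $\beta\ge0$ is implicit in [2] and loses nothing. With $\beta<0$ the insertion test always fails at $\mathbf w=\mathbf 0$, so the cache stays empty.

## 3 Analysis

Informally, separability forces the average margin in a cache of size $S$ to be at least $\gamma^2S$, while the stopping rule keeps every margin below $R^2+\beta$. The following statement contains Theorem 1 of [2].

**Theorem 1** *Run the algorithm of Fig. 1 on examples with $\|\mathbf x_t\|\le R$ for all $t$. Suppose that some unit vector $\mathbf u$ satisfies $y_t(\mathbf u\cdot\mathbf x_t)\ge\gamma>0$ for all $t$. Then at the end of every round the number $S=|C|$ of support patterns satisfies*

$$
S\;\le\;\frac{R^2+\beta}{\gamma^2}\;\le\;\frac{R^2+2\beta}{\gamma^2}.
$$

**Proof:** Each $i\in C$ has $\mathbf z_i\cdot\mathbf u\ge\gamma$ by assumption, and $\mathbf z_i\cdot\mathbf w<\|\mathbf z_i\|^2+\beta\le R^2+\beta$ by (1). Summing each of these over $C$ and using the Cauchy–Schwarz inequality,

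$$
\gamma^2S^2\;\le\;(\mathbf w\cdot\mathbf u)^2\;\le\;\|\mathbf w\|^2\;=\;\sum_{i\in C}\mathbf z_i\cdot\mathbf w\;\le\;S\,(R^2+\beta).
$$

If $S>0$, divide by $\gamma^2S$. If $S=0$, there is nothing to prove. ∎

The proof never uses the insertion test. The bound therefore holds for any insertion rule, and for any subset of the examples once DistillCache has been run on it.

The accounting in [2] uses the insertion test and not the stopping rule. It can therefore also be applied in the middle of a round, and to variants that leave the loop unfinished, for instance by deleting one example per round or by sparing the newest one. The theorem does not require these cases, but we record a short argument for them so that no generality is lost.

**Proposition 2** *Under the assumptions of Theorem 1, suppose that DistillCache may be stopped early. Then $|C|\le(R^2+2\beta)/\gamma^2$ at all times.*

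**Proof:** Let $P$ be the sum of $\mathbf z_i\cdot\mathbf z_j$ over all pairs $i<j$ in $C$. Inserting $t$ adds $\mathbf z_t\cdot\mathbf w\le\beta$ to $P$. Deleting $i$ subtracts $\mathbf z_i\cdot(\mathbf w-\mathbf z_i)\ge\beta$ from $P$. Since $P$ and $S=|C|$ both start at zero, $P\le\beta S$ at all times. Therefore

$$
\gamma^2S^2\le\|\mathbf w\|^2=\sum_{i\in C}\|\mathbf z_i\|^2+2P\le S\,(R^2+2\beta),
$$

which gives the claim. ∎

Proposition 2 is the accounting of [2] rewritten as an invariant, and potentials of this type are well known. The quantity $P-\beta S$ is a Hopfield energy [5], and it resembles the dual objectives used to analyze online algorithms [11]. Even in this compressed form, the accounting needs a potential and an induction over two kinds of update. The proof of Theorem 1 needs neither.

## 4 Examples

All labels in this section are $+1$, so that $\mathbf z_t=\mathbf x_t$.

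**The bound is sharp.** Fix $R>0$, $\beta>0$ and an integer $m\ge1+\beta/R^2$. Take any $b$ with $0\le b<\beta$, and put $c=b/(m-1)$, so that $0\le c\le R^2$. With $\mathbf e_0,\dots,\mathbf e_m$ orthonormal, let

$$
\mathbf x_t=\sqrt c\;\mathbf e_0+\sqrt{R^2-c}\;\mathbf e_t,\qquad t=1,\dots,m .
$$

These vectors have norm $R$, and any two of them have inner product $c$. Every quantity that the algorithm compares with $\beta$ has the form $kc$ with $0\le k\le m-1$, and so is at most $b<\beta$. Thus every example is inserted, none is deleted, and $S=m$.

The final weight vector satisfies $\mathbf x_t\cdot\mathbf w=R^2+b$ for every $t$, and hence $\|\mathbf w\|^2=m(R^2+b)$. The unit vector $\mathbf u=\mathbf w/\|\mathbf w\|$ therefore separates the sequence with margin $\gamma=\sqrt{(R^2+b)/m}$, which gives

$$
S=\frac{R^2+b}{\gamma^2}.
$$

We may take $b$ arbitrarily close to $\beta$. So for any $R,\beta>0$, the numerator $R^2+\beta$ in Theorem 1 cannot be replaced by a smaller number.

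**The improvement needs the stopping rule.** Let $\beta=20$, and present five copies of $(2,1)$ followed by two copies of $(2,-1)$. Here $R^2=5$, and $\mathbf u=(1,0)$ gives $\gamma=2$. If no deletions are made, the margins on arrival are $0,5,10,15,20,15,20$. All seven examples are then stored, whereas $(R^2+\beta)/\gamma^2=25/4<7$. An argument that remains valid when deletions are skipped, as that of [2] does, thus cannot reach the sharp bound.

## 5 Summary

The cache bound of Crammer, Kandola and Singer follows by adding up the inequalities that hold when their deletion loop stops. This removes the telescoping sum, the case analysis and the matching of deletions to insertions. It also replaces $2\beta$ by the optimal $\beta$, and shows that the bound does not depend on how examples enter the cache.

## Footnotes

¹ The pseudocode for DistillCache in [2] omits the inner product with $\mathbf x_i$ from the deletion test, and zeroes the coefficient of the deleted example before subtracting it. Our Fig. 2 states the test and the update as they are used in the proof in [2]. The loop and its stopping condition are as printed there.
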